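# A Sharp Temperature Threshold for InfoNCE to Learn Cluster-Preserving Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning should group images by content while keeping different contents apart. Parulekar, Collins, Shanmugam, Mokhtari and Shakkottai (2023) gave such a guarantee for the InfoNCE loss on the hypercube $\{-1,1\}^d$, $d\ge4$. Under intertwined augmentations and realizability, and with any number $\ell$ of negative samples, the minimizers are the uniform, cluster-preserving representations, provided the inverse temperature satisfies $\beta>c\log d$ for an unspecified constant $c$. We determine exactly when this guarantee is true. It holds if and only if $\beta>\beta_d$, where $\beta_d$ is the largest root of an explicit equation and $\beta_d=\frac12\log d-0.083\ldots+O(1/d)$. Below the threshold, every minimizer can be no better than chance on a downstream task. We also show that the temperature condition disappears once $\ell\ge2^{d+10}$, and that this batch size is optimal up to a constant factor.

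## 1 Introduction

Contrastive methods train a representation to recognize an augmentation of an image among a batch of unrelated images. The usual objective is the InfoNCE loss (Oord et al., 2018; Chen et al., 2020). It has two parameters, the temperature and the number of negative samples, and the learned representation is sensitive to both (Chen et al., 2020; Wang and Liu, 2021).

With infinitely many negatives, the loss favors aligned and uniform representations at every temperature (Wang and Isola, 2020). Parulekar et al. (2023) treated finitely many negatives, for representations with binary coordinates. Their main theorem identifies the minimizers as uniform and cluster-preserving when $\beta>c\log d$ for a sufficiently large constant $c$. This leaves open whether any condition on $\beta$ is needed, what the right condition is, and whether more negatives can replace it.

**Main Contributions.** We answer these three questions in the same model and under the same assumptions.

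**(Sharp Threshold)** For every $d\ge4$ we find the critical value $\beta_d$. Above it, the characterization of minimizers holds for every $\ell\ge1$. At or below it, the characterization fails for $\ell=1$. In particular $c=\frac12$ works, and no smaller constant does. The threshold comes from the one-negative loss, which is a quadratic form. The main work is to show that the same threshold suffices for all $\ell$, where the loss is a polynomial of degree $\ell+1$.

**(Large Batches)** If $\ell\ge2^{d+10}$, the characterization holds for every $\beta>0$ and every $d\ge1$. For $d\ge36$, no $\ell\le2^{d-3}$ has this property. Moreover, $o(2^d)$ negatives cannot lower the threshold by any fixed amount.

### 1.1 Related Work

The closest work is Parulekar et al. (2023). The model, both assumptions, the reduction to distributions on the hypercube, and the ReLU head are theirs. To our knowledge, their Theorem 4.5 (arXiv numbering) is the best previous result for this problem. Their argument smooths a distribution with a Markov chain and gives no necessary condition on $\beta$. Our proof does not rely on it. The role of a restricted function class was identified by Saunshi et al. (2022), and developed for the spectral loss by HaoChen and Ma (2022).

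On the sphere, Wang and Isola (2020) analyzed the limit $\ell\to\infty$, and also viewed the one-negative loss as a kernel energy. Zhao et al. (2026) give a self-contained proof of uniqueness in the limit. Whiteley (2026) shows that the normalized loss converges at rate $O(1/\ell)$, which does not by itself identify exact minimizers at finite $\ell$. Koromilas et al. (2024) find the optimum of a single batch of at most $d+1$ points, and list the minimizers of the expected finite-batch InfoNCE loss as unknown. Awasthi et al. (2022) and Nguyen et al. (2026) describe optimal geometries with finitely many negatives when positive pairs are independent given their class.

Several of our tools come from elsewhere. The quantity bounded in (9) is the order-zero diversity of Leinster and Cobbold (2012), whose maximization was studied by Leinster and Meckes (2016). The numerators in (4) are MacMahon–Carlitz $q$-Eulerian polynomials evaluated at $-x$. Their real-rootedness is due to Savage and Visontai (2015), and we include a short proof. The rearrangement of a quadratic form in Lemma A.5 is the one behind the Schur test.

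## 2 Problem Formulation

**Images and augmentations.** There is a finite set $D_\circ$ of natural images. Each $x\in D_\circ$ has a finite nonempty set $A(x)$ of augmentations, and $D$ consists of all these images together. The notation $x\sim B$ means a uniform draw from $B$.

**Clusters.** The set $D$ is partitioned into clusters of images with the same content. An image and its augmentations lie in one cluster. Augmentation sets of different images may be disjoint.

**Representations and heads.** Fix a class $\mathcal F$ of functions $D\to\{-1,1\}$. A representation is an element $g$ of $\mathcal G=\mathcal F^d$, with values in $\mathcal H_d=\{-1,1\}^d$. A head is a function $\omega:\mathcal H_d\to\mathbb R$.

**Goal of pretraining.** A downstream task is a function $f:D\to\{-1,1\}$ that is constant on clusters. We want every task to admit a head with small error $\mathbb P_{x\sim D}[\omega(g(x))\ne f(x)]$.

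### 2.1 InfoNCE loss

Draw $x,x_1^-,\dots,x_\ell^-\sim D_\circ$ independently, and draw $x^+\sim A(x)$. For $\beta>0$ the loss is

$$\mathcal L(g)=\mathbb E\log\Big(1+\sum_{i=1}^\ell e^{\beta g(x)^\top(g(x_i^-)-g(x^+))}\Big).\tag{1}$$

Throughout, $q=e^{-2\beta}$, $h(\cdot,\cdot)$ is Hamming distance, and $\mathcal U$ is the uniform distribution on $\mathcal H_d$. For a distribution $\mu$ on $\mathcal H_d$, draw $v,v_1,\dots,v_\ell$ independently from $\mu$ and put

$$\Phi(\mu)=\mathbb E\log\Big(1+\sum_{i=1}^\ell q^{h(v,v_i)}\Big).\tag{2}$$

## 3 Bounded Function Class

The loss sees augmentations but not clusters. The following condition of Parulekar et al. (2023) links the two.

**Definition 3.1 (Clean Function).** A function $f\in\mathcal F$ is *clean* if $f(x^+)=f(x)$ whenever $x\in D_\circ$ and $x^+\in A(x)$.

**Assumption 3.2 (Intertwined Augmentations).** If $f\in\mathcal F$ is nonconstant on a cluster, then it separates some natural image of that cluster from one of its augmentations.

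Under this assumption, a function in $\mathcal F$ is clean exactly when it is constant on every cluster.

## 4 Results for the Realizable Setting

**Definition 4.1 (Cluster-Preserving).** A representation is *cluster-preserving* if it is constant on every cluster.

**Definition 4.2 (Uniform).** A representation $g$ is *uniform* if $g(x)$ has law $\mathcal U$ when $x\sim D_\circ$.

**Assumption 4.3 (Realizability).** Some $g\in\mathcal G$ has both properties.

**Definition 4.4 (Critical Value).** For $d\ge4$, let $\beta_d$ be the largest positive root of

$$\sum_{h=0}^d(-1)^h\binom dh\log\big(1+e^{-2\beta h}\big)=0.\tag{3}$$

Lemma A.3 shows that this root exists. Our key lemma concerns all distributions on the hypercube.

**Lemma 4.5.** *If $d\ge4$, $\beta>\beta_d$ and $\ell\ge1$, then $\mathcal U$ is the unique minimizer of $\Phi$.*

*Proof sketch.* Fix an anchor $v$, and let $y_j$ be the average $\mu$-mass of a $j$-dimensional subcube through $v$. The loss at $v$ is a function of $y_0,\dots,y_d$. It is concave, so its ordinary tangent plane gives a bound in the wrong direction. We take the tangent plane in the variables $1/y_j$ instead. This helps because the mean of $1/y_j$ over anchors is largest when $\mu=\mathcal U$.

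We write the gap between the loss and this tangent plane exactly, as an integral of weighted squares. The weights are built from coefficients $b_{j,n}$. When $\beta>\beta_d$, all of these are nonnegative except possibly $b_{0,1}$. A scaling argument restricts the anchors that need attention. For those anchors, exchangeability of the negatives shows that the positive squares outweigh the contribution of $b_{0,1}$. Appendix A gives the full proof. ∎

Our main result follows from this lemma and a matching counterexample.

**Theorem 4.6.** *Let $d\ge4$.*

*(a) Suppose $\beta>\beta_d$ and Assumptions 3.2 and 4.3 hold. For every $\ell\ge1$, the global minimizers of $\mathcal L$ over $\mathcal G$ are exactly the uniform, cluster-preserving representations.*

*(b) Suppose $0<\beta\le\beta_d$. There is an instance satisfying both assumptions on which this conclusion fails for $\ell=1$.*

*(c) We have $\beta_d<\frac12\log d$, and*

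$$\beta_d=\frac12\log d-\frac12\log\log\frac1{1-\log2}+O(1/d).$$

**Corollary 4.7.** *For every $d\ge1$, the conclusion of Theorem 4.6(a) holds under the same two assumptions whenever $\beta\ge\frac12\log d$.*

### 4.1 Downstream Guarantees

The positive downstream result of Parulekar et al. (2023) extends to the whole range above the threshold.

**Theorem 4.8.** *In the setting of Theorem 4.6(a), suppose there are exactly $2^d$ clusters. For every minimizer and every task, some two-layer ReLU head has zero error.*

For the converse, define the *parity instance*. It has one cluster for each $v\in\mathcal H_d$, all with the same numbers of natural and augmented images. The class $\mathcal F$ consists of the parities $\chi_I(v)=\prod_{i\in I}v_i$ of the cluster label, for $I\subseteq[d]$. Both assumptions hold, and the representation $g=v$ solves every task.

**Theorem 4.9.** *Consider the parity instance with $d\ge4$ and $\ell=1$. If $\beta<\beta_d$, every minimizer is non-uniform and has a task in $\mathcal F$ on which all heads have error at least $\frac12$. If $\beta=\beta_d$, some minimizer has these properties.*

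## 5 Results for Large Batches

Enough negatives remove the need for a low temperature.

**Theorem 5.1.** *Suppose Assumptions 3.2 and 4.3 hold, $d\ge1$ and $\ell\ge2^{d+10}$. For every $\beta>0$, the global minimizers of $\mathcal L$ over $\mathcal G$ are exactly the uniform, cluster-preserving representations.*

*Proof sketch.* The coefficients $b_{j,n}$ depend on a partial sum inside the logarithm in (2). All of them are nonnegative once that sum exceeds $(1+q)^d$. With this many negatives, either smaller sums are exponentially unlikely, or the anchor is so isolated that the tangent inequality holds directly. See Appendix B. ∎

Conversely, the failure in Theorem 4.9 persists for exponentially many negatives.

**Theorem 5.2.** *Suppose*

$$(1-q)^d+\frac{\ell-1}{2^d}+\frac{dq^2}2<1-\log2.$$

*Then every minimizer on the parity instance is non-uniform and has a task in $\mathcal F$ on which all heads have error at least $\frac12$.*

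The condition holds for $d\ge36$, $q=3/d$ and $\ell\le2^{d-3}$. So the batch size in Theorem 5.1 has the optimal order. By Theorem 4.6(c), the condition also holds for large $d$ when $\ell=o(2^d)$ and $\beta=\beta_d-\epsilon$, for any fixed $\epsilon>0$.

## 6 Conclusion

In the realizable hypercube model with $d\ge4$, InfoNCE selects exactly the uniform, cluster-preserving representations, on every instance and for every batch size, if and only if $\beta>\beta_d$. A guarantee at all temperatures takes $\Theta(2^d)$ negatives. We have not determined the exact set of good temperatures for each intermediate $\ell$, and we do not address the agnostic setting or the sphere.

## Appendix A. Proof of Theorem 4.6

We first study equation (3). We then prove Lemma 4.5 and deduce the theorem.

### A.1 The critical value

Write $\Delta f(x)=f(x)-f(qx)$, and let

$$\phi_k(x)=\Delta^k\log(1+x)=\sum_{h=0}^k(-1)^h\binom kh\log(1+q^hx).$$

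**Lemma A.1.** *For each $k\ge0$ there are numbers $\rho_{k,1}>\dots>\rho_{k,k-1}>0$ (none if $k\le1$) with*

$$\phi_k'(x)=(1-q)^k\frac{\prod_i(1-\rho_{k,i}x)}{\prod_{h=0}^k(1+q^hx)},\qquad\sum_i\rho_{k,i}+\sum_{h=0}^kq^h=(1+q)^k.\tag{4}$$

*If $\phi_k>0$ on $(0,1)$, then $\phi_k'$ has at most one zero in $(0,1]$.*

*Proof.* The cases $k\le1$ are immediate. If a nonzero two-sided sequence tends to zero at both ends and has at least $n$ sign changes, then its difference sequence has at least $n+1$. We apply this along the points $x\in q^{\mathbb Z}$.

The function $x\phi_1'(x)$ is positive and vanishes at $0$ and $\infty$. Hence $x\phi_k'=\Delta^{k-1}(x\phi_1')$ has at least $k-1$ positive zeros. It also vanishes at infinity, so the numerator of $\phi_k'$ has degree at most $k-1$. The expansion $\phi_k'(x)=(1-q)^k-(1-q^2)^kx+O(x^2)$ now gives both parts of (4).

Likewise $\phi_2(x)=\log\frac{(1+x)(1+q^2x)}{(1+qx)^2}$ is positive and vanishes at both ends. So $\phi_k$ vanishes at both ends and has at least $k-2$ positive zeros. Its zeros cut $(0,\infty)$ into at least $k-1$ open intervals, each containing a critical point. There are only $k-1$ critical points, so the closure of the first interval contains exactly one. ∎

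**Lemma A.2.** *Let $\varepsilon(x)=x-\log(1+x)$. For $0<x\le1$ we have $(1-\log2)x^2\le\varepsilon(x)\le x^2/2$. If also $dq^2\le1$, then*

$$0\le\phi_d(x)-(1-q)^dx+\varepsilon(x)\le dq^2x^2/2.$$

*Proof.* The ratio $\varepsilon(x)/x^2=\int_0^1t(1+tx)^{-1}dt$ is decreasing. This gives the first claim, and hence $\varepsilon(qx)\le2q^2\varepsilon(x)$. The middle expression equals $\sum_{h\ge1}(-1)^{h+1}\binom dh\varepsilon(q^hx)$. This is an alternating sum whose successive terms have ratio at most $(d-1)q^2\le1$. ∎

We need the following direct evaluations. The last column is used in Section A.3.

| $d$ | $q$ | $\phi_d(1)$ | $\sum_h(-1)^h\binom dh\big(\frac{q^h}{1+q^h}\big)^2$ |
|---|---|---|---|
| 4 | 0.496 | $<-0.00009$ | $>0.0001$ |
| 5 | 0.35 | $<-0.002$ | $>0.017$ |
| 6 | 0.27 | $<-0.003$ | $>0.04$ |
| 7 | 0.27 | $<-0.02$ | $>0.018$ |
| 8 | 0.185 | $<-0.004$ | not needed |

**Lemma A.3.** *For $d\ge4$, the set of $q\in(0,1)$ with $\phi_k(1)\ge0$ for all $k\le d$ is an interval $(0,q_d]$, and $q_d=e^{-2\beta_d}$. For $q<q_d$,*

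$$\phi_k>0\text{ on }(0,1]\ \ (k\le d),\qquad q\rho_{k,i}<1\ \ (k<d),\qquad\rho_{d,i}<1\ \ (i\ge2).$$

*The numbers $q_d$ are nonincreasing in $d$ and lie below the values of $q$ in the table. Finally, $q_d<1.6/d$ for $d\ge11$.*

*Proof.* Take $q$ in the set. We show by induction that $\phi_k>0$ on $(0,1)$ for all $k\le d$. This is clear for $k=0$.

Assume it for some $k<d$, and let $x_*$ be the first positive zero of $\phi_k'$, or $\infty$ if there is none. By Lemma A.1, $\phi_k'$ is positive on $(0,x_*)$ and negative on $(x_*,1]$. The inequality $\phi_{k+1}(1)=\phi_k(1)-\phi_k(q)\ge0$ therefore forces $x_*>q$. Now $\phi_{k+1}$ is positive on $(0,\min(x_*,1)]$. On $[x_*,1]$ its derivative $\phi_k'(x)-q\phi_k'(qx)$ is negative, and $\phi_{k+1}(1)\ge0$. This completes the induction. The bounds on the $\rho$'s follow from $x_*>q$ and Lemma A.1.

At every $q$ in the set and for $1\le k\le d$, we now have

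$$\partial_q\phi_k(1)=-k\phi_{k-1}'(q)<0,\qquad\phi_k(1)<\phi_{k-1}(1).$$

The set is closed in $(0,1)$ and contains a left neighborhood of each of its points. It contains all small $q$ and omits $0.496$. Hence it is an interval $(0,q_d]$. By the last display, $\phi_d(1)$ vanishes at $q_d$, and every $\phi_k(1)$ with $k\le d$ is positive before $q_d$. Thus $q_d$ is the smallest positive root of $\phi_d(1)=0$, which is equation (3).

Monotonicity in $d$ and the tabulated bounds follow from the definition of the set. For $d\ge11$ and $q=1.6/d$, put $\eta=dq^2/2<0.12$. Lemma A.2 gives $\phi_d(1)\le e^{-1.6-\eta}+\eta-(1-\log2)<0$. ∎

### A.2 Reduction to one anchor

This subsection applies to all $d\ge1$ and $\beta>0$.

Let $\mathcal P$ be the set of nonnegative vectors $p=(p_0,\dots,p_d)$ with $p_0>0$ and total mass at most one. Under $p$, let $X$ equal $q^h$ with probability $p_h$, and $0$ with the remaining probability. Let $X_1,X_2,\dots$ be independent copies of $X$, and set

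$$F(p)=\mathbb E\log(1+X_1+\dots+X_\ell),\qquad m(p)=\mathbb EX.$$

Let $p^v$ be the law of the distance from $v$ to a sample of $\mu$. Then $\Phi(\mu)=\mathbb E_{v\sim\mu}F(p^v)$. For $\mu=\mathcal U$, every $p^v$ equals $p^*=\big(2^{-d}\binom dh\big)_h$.

**Subcube coordinates.** For $0\le j\le d$, define

$$B_j(h)=\binom{d-h}{j-h}\Big/\binom dj,\qquad y_j=\sum_hp_hB_j(h),\qquad c_j[f]=\binom dj(\Delta^{d-j}f)(q^j).$$

The map $p\mapsto y$ is linear and invertible, and $y_j\ge y_0=p_0$. The identity operator is the sum of $\Delta$ and dilation by $q$. Expanding its $(d-h)$-th power gives

$$f(q^h)=\sum_jc_j[f]B_j(h),\qquad\text{so}\qquad\mathbb Ef(X)=\sum_jc_j[f]y_j\quad\text{if }f(0)=0.\tag{5}$$

For $s\ge1$ and $n\ge1$, apply $c_j$ in the variable $u$ to define

$$\pi_j=c_j[u]=\binom djq^j(1-q)^{d-j},\qquad b_{j,n}(s)=c_j\Big[\Big(\frac u{s+u}\Big)^n\Big],\qquad\Gamma_j(s)=c_j\Big[\log\Big(1+\frac us\Big)\Big].$$

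Thus $\Gamma_j(s)=\binom dj\phi_{d-j}(q^j/s)$. Put $\Lambda_j(s)=s\Gamma_j(s)$. Expanding the logarithm and differentiating give

$$\Gamma_j=\sum_{n\ge1}\frac{b_{j,n}}n,\qquad\Gamma_j'=-\frac{b_{j,1}}s,\qquad\Lambda_j'=\sum_{n\ge2}\frac{b_{j,n}}n,\qquad\Lambda_j''=-\frac{b_{j,2}}s.\tag{6}$$

Summing a geometric series and using (4), with $x=(1-z)/s$, we get

$$\sum_{n\ge1}b_{j,n}(s)z^{n-1}=\binom dj\frac{q^j}s\phi_{d-j}'(q^jx)=\frac{\pi_j}s\cdot\frac{\prod_i(1-q^j\rho_{d-j,i}x)}{\prod_{h=j}^d(1+q^hx)}.\tag{7}$$

As a power series in $z$, a factor $1/(1+ax)$ with $a\ge0$ has nonnegative coefficients summing to one. So does a factor $1-ax$ with $0\le a\le s$.

**Derivatives.** Put $L=\ell-1$, $S'=1+X_1+\dots+X_L$ and $S=S'-X_L$. When $L=0$ we have $S'=1$, and all terms with a factor $L$ are zero. The mixed difference of the logarithm is

$$\log\frac{(s+u)(s+u')}{s(s+u+u')}=\sum_{n\ge1}\frac1n\Big(\frac u{s+u}\Big)^n\Big(\frac{u'}{s+u'}\Big)^n.$$

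Regard $F$ as a polynomial in $y$, and differentiate the law of one sample at a time using (5). This gives

$$F_j:=\partial_jF=\ell\,\mathbb E\Gamma_j(S'),\qquad N_{jk}:=-\partial_j\partial_kF=\ell L\,\mathbb E\sum_{n\ge1}\frac{b_{j,n}(S)b_{k,n}(S)}n.\tag{8}$$

In particular $N$ is positive semidefinite, so $F$ is concave on $\mathcal P$.

A star denotes evaluation at $p^*$. Define

$$G=\sum_jy_jF_j,\qquad V=\sum_jF_j^*\frac{(y_j^*)^2}{y_j},\qquad\mathcal E=F+V-F^*-G^*.$$

**Lemma A.4.** *Suppose all $F_j^*\ge0$, and $\mathcal E(p)>0$ for all $p\in\mathcal P\setminus\{p^*\}$. Then $\mathcal U$ is the unique minimizer of $\Phi$.*

*Proof.* Let $I$ be a uniformly random $j$-subset of $[d]$. Let $C_I(v)$ be the subcube of points that agree with $v$ outside $I$. Since $B_j(h)$ is the probability that $I$ contains $h$ given coordinates, $y_j(p^v)=\mathbb E_I\,\mu(C_I(v))$. By Jensen's inequality,

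$$\mathbb E_{v\sim\mu}\frac1{y_j(p^v)}\le\mathbb E_I\,\mathbb E_{v\sim\mu}\frac1{\mu(C_I(v))}\le2^{d-j}=\frac1{y_j^*}.\tag{9}$$

Hence $\mathbb E_vV(p^v)\le G^*$, and $\Phi(\mu)-\Phi(\mathcal U)\ge\mathbb E_v\mathcal E(p^v)\ge0$. Equality forces $\mu(v)=p_0^v=2^{-d}$ throughout the support of $\mu$, so $\mu=\mathcal U$. ∎

For a function $\Gamma$ on $[1,\infty)$, set

$$J[\Gamma]=2\,\mathbb E\Gamma(S')+L\,\mathbb E[\Gamma(S')-\Gamma(S)].$$

The mixed difference formula gives

$$\Gamma_j(s)-\Gamma_j(s+u)=\sum_{n\ge1}\frac{b_{j,n}(s)}n\Big(\frac u{s+u}\Big)^n.\tag{10}$$

Together with (5) and (8), this shows that

$$\ell J[\Gamma_j]=2F_j-(Ny)_j=\partial_j(F+G).\tag{11}$$

**Lemma A.5.** *Let $p\in\mathcal P$ have coordinates $y$. Put $\xi_j=1-y_j^*/y_j$ and $p^{(r)}=(1-r)p^*+rp$. With $J$ and $N$ evaluated at $p^{(r)}$,*

$$\mathcal E(p)=\int_0^1(1-r)\Big[\ell\sum_jJ[\Gamma_j]\,y_j\xi_j^2+\sum_{j<k}N_{jk}\,y_jy_k(\xi_j-\xi_k)^2\Big]dr.\tag{12}$$

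*Proof.* Let $\delta=y-y^*$, so that $\delta_j=y_j\xi_j$. Taylor's formula gives

$$\mathcal E(p)=\sum_jF_j^*y_j\xi_j^2-\int_0^1(1-r)\,\delta^\top N\delta\,dr.$$

Integrate the derivative of $(1-r)^2F_j(p^{(r)})$, and use $(1-r)\delta=y-y(p^{(r)})$ and (11). The result is

$$F_j^*=\int_0^1(1-r)\big[\ell J[\Gamma_j]+(Ny)_j\big]dr,$$

where $y$ is still the coordinate vector of the endpoint $p$. Substitute this above. By symmetry of $N$,

$$\sum_j(Ny)_jy_j\xi_j^2-\delta^\top N\delta=\sum_{j<k}N_{jk}y_jy_k(\xi_j-\xi_k)^2,$$

and (12) follows. ∎

Let $\Sigma=\sum_{i\le L}X_i/(S'-X_i)$. Since each $X_i\le1$, we have $\Sigma\le1$.

**Lemma A.6.** *For any $\Gamma$, with $\Lambda(s)=s\Gamma(s)$,*

$$J[\Gamma]=\mathbb E[(2-\Sigma)\Gamma(S')]+L\,\mathbb E\frac{\Lambda(S')-\Lambda(S)}S.\tag{13}$$

*(i) If $\Lambda$ is nonnegative and nondecreasing, then $J[\Gamma]\ge\mathbb E\Gamma(S')$.*

*(ii) If $s(s+1)\Gamma(s)$ is nonnegative and nondecreasing, then $J[\Gamma]\ge0$.*

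*Proof.* We have $\Gamma(S')-\Gamma(S)=\frac{\Lambda(S')-\Lambda(S)}S-\frac{X_L}S\Gamma(S')$. Exchangeability gives $L\,\mathbb E[\frac{X_L}S\Gamma(S')]=\mathbb E[\Sigma\,\Gamma(S')]$. This proves (13) and (i). Under the hypothesis of (ii),

$$\Gamma(S)-\Gamma(S')\le\Big(\frac{S'(S'+1)}{S(S+1)}-1\Big)\Gamma(S')\le\frac{2X_L}S\Gamma(S').$$

Hence $J[\Gamma]\ge2\,\mathbb E[(1-\Sigma)\Gamma(S')]\ge0$. ∎

### A.3 Signs of the coefficients

In this subsection and the next, $d\ge4$ and $q<q_d$. In particular $q<\frac12$. Write

$$w_0=\frac1{s+1},\qquad\tau=\log2-\frac12,\qquad\nu(s)=\max(-b_{0,1}(s),0),\qquad T_i(s)=\sum_{n>i}\frac{b_{0,n}(s)}n.$$

**Lemma A.7.** *For every $s\ge1$, we have $b_{j,n}(s)\ge0$ unless $(j,n)=(0,1)$. Moreover $b_{0,n+1}\ge w_0b_{0,n}$ for all $n\ge1$.*

*Proof.* For $j\ge1$, Lemma A.3 shows that every factor in (7) has nonnegative coefficients. It remains to treat $j=0$.

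**Step 1: $b_{0,2}(1)\ge0$.** Equation (5) at $h=0$ and $h=1$ gives

$$\sum_jb_{j,2}(1)=\frac14,\qquad\sum_jj\,b_{j,2}(1)=\frac{dq^2}{(1+q)^2}.$$

Thus $b_{0,2}(1)\ge\frac14-dq^2/(1+q)^2$. This is positive for $8\le d\le10$, where $q<0.185$. It is also positive for $d\ge11$, where $q<1.6/d$.

For $4\le d\le7$, the last column of the table is $b_{0,2}(1)$. It suffices to show that this quantity is nonincreasing in $q$ up to the tabulated value. With $f(u)=u^2/(1+u)^3$,

$$\partial_qb_{0,2}(1)=-\frac{2d}q\sum_{i=0}^{d-1}(-1)^i\binom{d-1}if(q^{i+1}).$$

For $u\le q$ we have $f(qu)/f(u)\le q^2\big(\frac{1+q}{1+q^2}\big)^3\le1.76q^2$. So the alternating sum is nonnegative when $1.76(d-1)q^2\le1$. This covers $d=5,6,7$, and also $d=4$ with $q\le0.43$.

For $d=4$ and $0.43\le q\le\frac12$, we have $f(q^3)/f(q)=q^4/(1-q+q^2)^3\ge2.3q^4$ and $f(q^4)\le0.44f(q^3)$. The sum is then at least $f(q)(1-5.28q^2+5.88q^4)>0$.

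**Step 2: for fixed $s$, if $b_{0,2}\ge0$ then $b_{0,n+1}\ge w_0b_{0,n}$ for all $n\ge1$.** Put $a=\rho_{d,1}/s$. By (7) and Lemma A.3,

$$(1-w_0z)\sum_nb_{0,n}z^{n-1}=(1-a+az)\sum_{n\ge0}Q_nz^n,$$

where the last series is a product of geometric series and linear factors with positive coefficients. Convolution preserves log-concavity of nonnegative sequences without internal zeros (Hoggar, 1974). So $Q_n>0$, and $Q_n/Q_{n-1}$ is nonincreasing. Comparing coefficients gives

$$b_{0,n+1}-w_0b_{0,n}=Q_{n-1}\big[a-(a-1)Q_n/Q_{n-1}\big].$$

If $a\le1$, this is nonnegative. If $a>1$, then $b_{0,1}<0$, so the bracket is nonnegative at $n=1$. It is also nondecreasing in $n$.

**Step 3.** Steps 1 and 2 give $b_{0,n}(1)\ge0$ for $n\ge2$. By (7),

$$\sum_nb_{0,n}(s)z^{n-1}=\frac1s\sum_nb_{0,n}(1)\Big(1-\frac1s+\frac zs\Big)^{n-1}.$$

Hence $b_{0,n}(s)\ge0$ for all $n\ge2$ and $s\ge1$, and Step 2 applies at every $s$. ∎

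**Lemma A.8.** *For $s\ge1$ and $i\ge1$,*

$$T_0\ge(s-1)\nu,\qquad T_1\ge s\nu,\qquad T_{i+1}\ge\tfrac23w_0T_i,\qquad\nu\le4\tau w_0^2/s.$$

*Proof.* By (6), $\Lambda_0=sT_0$ is concave with derivative $T_1\ge0$. Also $\Lambda_0(1)>0$. Hence $sT_0\ge(s-1)T_1$. When $\nu>0$ we have $T_1=T_0+\nu$, and the first two bounds follow. They are immediate when $\nu=0$.

The third bound follows termwise from Lemma A.7. For the fourth, (5) gives $\sum_jb_{j,n}=w_0^n$, so $b_{0,n}\le w_0^n$. Therefore $s\nu\le T_1\le\sum_{n\ge2}w_0^n/n\le4\tau w_0^2$. ∎

### A.4 Proof of Lemma 4.5

By Lemmas A.3 and A.7, every $\Lambda_j$ is positive and nondecreasing. Hence $F_j>0$ and $J[\Gamma_j]>0$ on $\mathcal P$. By Lemma A.4, it remains to show that $\mathcal E(p)>0$ for $p\ne p^*$.

If $\ell=1$ or $\nu\equiv0$, then all $N_{jk}\ge0$, and (12) finishes the proof. So assume $\ell\ge2$ and $\nu\not\equiv0$. Define

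$$\zeta(p)=\mathbb E\log(1+X),\qquad W(p)=\mathbb E\Big[\frac X{1+X};\,X<1\Big].$$

Every value of $X$ other than $1$ is at most $\frac12$. Therefore

$$p_0\log2\le\zeta\le p_0\log2+1.22W,\qquad m\le p_0+1.5W.\tag{14}$$

Since $\nu\not\equiv0$, (7) gives $\rho_{d,1}>1$, and (4) gives $(1+q)^d>2$. Thus $m^*=2^{-d}(1+q)^d>2p_0^*$, and so

$$W^*\ge\tfrac23p_0^*.\tag{15}$$

Suppose for contradiction that $\mathcal E(p)\le0$ for some $p\ne p^*$.

**Claim A.1.** *We may choose this $p$ so that $\zeta(p)\le\zeta^*$ or $m(p)\le1.11m^*$.*

*Proof.* The function $\lambda\mapsto\mathcal E(\lambda p)$ tends to infinity as $\lambda\to0$, so it has a minimum on $(0,1]$. Replace $p$ by the minimizing multiple. This is still not $p^*$, because $p^*$ has total mass one. The left derivative at the minimum is nonpositive, which says $G(p)\le V(p)$. Hence

$$F(p)+G(p)\le F^*+G^*.\tag{16}$$

For $0<u\le1\le s$, put $x=u/s$. Then

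$$\frac1u\frac d{ds}\Big[s(s+1)\log\Big(1+\frac us\Big)\Big]=\Big(2+\frac1s\Big)\frac{\log(1+x)}x-\frac{1+1/s}{1+x}.$$

We check that this lies in $[1,1.11]$. For fixed $x$ it increases with $1/s\in[x,1]$. At $1/s=x$ it is at least $1$, since $\log(1+x)\ge2x/(2+x)$. At $1/s=1$, Simpson's rule overestimates $\int_0^1(1+tx)^{-1}dt=\log(1+x)/x$. With Cauchy–Schwarz, this gives the upper bound

$$\frac12+\frac4{2+x}-\frac3{2(1+x)}\le\frac12+\Big(2-\sqrt{3/2}\Big)^2<1.11.$$

Now suppose both alternatives in the claim fail. Let

$$\Gamma(s)=\mathbb E_p\log(1+X/s)-\mathbb E_{p^*}\log(1+X/s)=\sum_j(y_j-y_j^*)\Gamma_j(s).$$

Then $s(s+1)\Gamma(s)$ is positive at $s=1$, and its derivative is at least $m(p)-1.11m^*>0$. For small $\epsilon>0$, apply Lemma A.6(ii) to $\Gamma-\epsilon/s$ and Lemma A.6(i) to $\epsilon/s$. This gives $J[\Gamma]>0$ on $\mathcal P$. By (11), $F+G$ strictly increases along the segment from $p^*$ to $p$. This contradicts (16). ∎

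Fix such a $p$. Since $\zeta^*\le m^*\le(3/4)^4$, either alternative gives $p_0<\frac12$. Fix $r\in[0,1]$. From now on, $J$, $N$ and unmarked expectations refer to $p^{(r)}$. Put

$$a=p_0^{(r)}<\tfrac12,\qquad C_0=0.9a+2W(p^{(r)}),\qquad C_1=0.85a+W(p^{(r)}).$$

The next two claims bound the positive terms of (12) from below.

**Claim A.2.** $J[\Gamma_0]\ge C_0\,L\,\mathbb E\nu(S)$.

*Proof.* By exchangeability, $\mathbb E\Gamma_0(S')\ge L\,\mathbb E[\frac{X_L}{S'-1}\Gamma_0(S')]$, with $0/0=0$. So (13) gives $J[\Gamma_0]\ge L\,\mathbb E\,\kappa(S,X_L)$, where $\kappa(s,0)=0$ and, for $u>0$,

$$\kappa(s,u)=\frac{\Lambda_0(s+u)-\Lambda_0(s)}s+\Big(\frac{2u}{s+u-1}-\frac us\Big)\Gamma_0(s+u).$$

Put $w=u/(s+u)$ and $H=\sum_{i\ge1}T_i(s)w^i$. Equation (10) gives $\Gamma_0(s+u)=(1-w)(T_0+H)$. Hence

$$\kappa=H+w\,\frac{s+1-u}{s-1+u}\,(T_0+H).$$

Lemma A.8 gives $H\ge sw\nu/(1-\frac23w_0w)$.

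If $u=1$, then $w=w_0\le\frac12$ and $sw=1-w$. Thus

$$\kappa\ge(1+w)H\ge\frac{1-w^2}{1-\frac23w^2}\,\nu\ge0.9\,\nu.$$

If $u\le\frac12$, use $H\ge u(1-w)\nu$ and $T_0+H\ge(s-1+u)(1-w)\nu$. Since $w(s+1-u)\ge u$, we obtain

$$\kappa\ge2u(1-w)\nu\ge\frac{2u}{1+u}\,\nu.$$

Now average over $X_L$, which is independent of $S$. ∎

**Claim A.3.** *For $k\ge1$,* $\ J[\Gamma_k]\ge C_1\,L\,\mathbb E\Big[\dfrac{2\,b_{k,1}(S)}{S^2(S+1)}\Big]$.

*Proof.* Write $\Gamma=\Gamma_k$ and $\Lambda=\Lambda_k$. In (13), split $2-\Sigma=\Sigma+2(1-\Sigma)$. Since $\Lambda$ is nondecreasing,

$$J[\Gamma]\ge L\,\mathbb E\Big[\frac{X_L}{S+X_L}\Gamma(S)\Big]+2\,\mathbb E[(1-\Sigma)\Gamma(S')].\tag{17}$$

Call a sample a *collision* if it equals $1$. Let $\sigma$ have the law of $S$ conditioned on no collisions, and put

$$Y=(1-a)^L\,\mathbb E[\Lambda(\sigma)/\sigma^2],\qquad t=La/(1-a).$$

If none of the $L$ samples is a collision, then $2(1-\Sigma)\ge1/(S'-\frac12)$ and $S'\le S+\frac12$. On that event $2(1-\Sigma)\Gamma(S')\ge\frac23\Lambda(S)/S^2$. So the last term of (17) is at least $\frac23Y$.

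We compare this with $La\,\mathbb E[\psi(S)\Lambda(S)]$, where $\psi(s)=\frac{1.7s^{-2}-1}{s(s+1)}$. Split according to the number of collisions among the $L-1$ samples in $S$.

- *No collisions.* Since $\psi(\sigma)\le0.35/\sigma^2$, the contribution is at most $0.35\,tY$.
- *One collision.* Replace it by an independent non-collision sample. This couples $S$ with $\sigma$ so that $\max(2,\sigma)\le S\le\sigma+1$. Then $\psi(S)\le-0.575/(6\sigma^2)$ and $\Lambda(S)\ge\Lambda(\sigma)$. The contribution is at most $-\frac{L-1}L\cdot\frac{0.575}6t^2Y$.
- *More collisions.* Here $\psi(S)<0$, so the contribution is nonpositive.

For $L\ge2$, we have $0.35t-\frac{0.575}{12}t^2<0.64$ for every $t$. For $L=1$, we have $t\le1$. In both cases $La\,\mathbb E[\psi(S)\Lambda(S)]\le\frac23Y$. Substituting into (17) gives

$$J[\Gamma]\ge L\,\mathbb E\Big[\Gamma(S)\Big(\frac{1.7a}{S^2(S+1)}+\frac{X_L\mathbf 1\{X_L<1\}}{S+X_L}\Big)\Big].$$

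Finally, use $\frac u{s+u}\ge\frac2{s^2(s+1)}\cdot\frac u{1+u}$ and $\Gamma_k\ge b_{k,1}$. ∎

Set $\alpha_0=\zeta(p)/C_0$ and $\alpha_1=\tau p_0/C_1$. Since $\tau p_0\le\zeta(p)/2$ and $C_0\le2C_1$, we have $\alpha_1\le\alpha_0$.

**Claim A.4.** $\alpha_0+\alpha_1\le0.998$.

*Proof.* The quantities $C_0$ and $C_1$ are positive and affine in $r$, so the sum is convex in $r$. It suffices to check the endpoints. At $r=1$, (14) gives

$$\alpha_0+\alpha_1\le\frac{\log2}{0.9}+\frac\tau{0.85}<0.998.$$

At $r=0$ we use the two alternatives of Claim A.1.

**Case 1: $\zeta(p)\le\zeta^*$.** By (14),

$$\alpha_0+\alpha_1\le(p_0^*\log2+1.22W^*)\Big(\frac1{C_0}+\frac\tau{C_1\log2}\Big).$$

The right side is unchanged by scaling $(p_0^*,W^*)$. It is convex on the segment where its first factor equals one. So it is largest on an extreme ray. At $(1,0)$ it equals the bound found for $r=1$, and at $(0,1)$ it is below $0.96$.

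**Case 2: $m(p)\le1.11m^*$.** Since $\zeta(p)\le p_0\log2+(m(p)-p_0)$,

$$\alpha_0+\alpha_1\le1.11(p_0^*+1.5W^*)\max\Big\{\frac1{C_0},\ \frac{\log2}{C_0}+\frac\tau{C_1}\Big\}.$$

By the same convexity argument and (15), it suffices to check $(p_0^*,W^*)=(0,1)$ and $(3,2)$. The values are below $0.90$ and $0.995$, respectively. ∎

We can now bound the negative terms of (12). Fix $s\ge1$ and put

$$\theta=\frac2{s+1},\qquad\gamma_0=\theta\alpha_0,\qquad\gamma_1=(2-\theta)\alpha_1.$$

Since $\theta\le1$ and $\alpha_1\le\alpha_0$, we have $\gamma_0+\gamma_1\le0.998$. Lemma A.8 gives $\nu\le\tau\theta^2/s\le\tau\theta$. Also $\frac u{s+u}\le\frac{\theta u}{1+u}$ for $u\le1$. By (5) and $\frac12+\tau=\log2$,

$$\sum_{k\ge1}b_{k,1}y_k=\mathbb E_p\frac X{s+X}+\nu p_0\le\theta\zeta(p)=\gamma_0C_0.$$

Since $\theta s=2-\theta$, we also have $\nu y_0\le\gamma_1C_1\theta/s^2$. Apply the inequality $(\xi_0-\xi_k)^2\le(\gamma_0+\gamma_1)(\xi_0^2/\gamma_0+\xi_k^2/\gamma_1)$ to get

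$$\nu y_0\sum_{k\ge1}b_{k,1}y_k(\xi_0-\xi_k)^2\le0.998\Big(C_0\,\nu\,y_0\xi_0^2+C_1\frac\theta{s^2}\sum_{k\ge1}b_{k,1}y_k\xi_k^2\Big).\tag{18}$$

By (8) and Lemma A.7, for $j,k\ge1$ we have $N_{jk}\ge0$ and $N_{0k}\ge-\ell L\,\mathbb E[\nu(S)b_{k,1}(S)]$. Average (18) over $s=S$ and apply Claims A.2 and A.3. The bracket in (12) is then at least

$$0.002\,\ell\sum_jJ[\Gamma_j]\,y_j\xi_j^2>0$$

for every $r$. This contradicts $\mathcal E(p)\le0$ and proves Lemma 4.5. ∎

### A.5 Proof of Theorem 4.6 and Corollary 4.7

**(a)** We use the reduction of Parulekar et al. (2023). Let $\mu_g$ be the law of $g(x)$ for $x\sim D_\circ$. Since $g(x)^\top g(x^+)\le d$, equations (1) and (2) and Lemma 4.5 give

$$\mathcal L(g)\ge\Phi(\mu_g)\ge\Phi(\mathcal U).$$

The first inequality is an equality exactly when all coordinates of $g$ are clean. By Assumption 3.2, this means that $g$ is cluster-preserving. The second is an equality exactly when $g$ is uniform. Assumption 4.3 provides a representation attaining both.

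**(b)** This follows from Theorem 4.9, which is proved in Appendix C.

**(c)** For $q\le1/d$, Lemma A.2 gives $\phi_d(1)\ge(3/4)^4-(1-\log2)>0$. Hence $q_d>1/d$. Since $q_d=O(1/d)$ by Lemma A.3, Lemma A.2 also gives $(1-q_d)^d=1-\log2+O(1/d)$. Therefore $dq_d=\log\frac1{1-\log2}+O(1/d)$, which is the stated expansion. ∎

For $d\ge4$, Corollary 4.7 follows from (a) and (c). For $d\le3$, equation (4) gives $\rho_{2,1}=q<1$. When $d=3$ we have $q\le\frac13$, so $\rho_{3,1}+\rho_{3,2}=2q+2q^2<1$. By (7), all $b_{j,n}$ are then nonnegative, with $\sum_nb_{j,n}=\pi_j/s>0$. Hence $F_j>0$, $J[\Gamma_j]>0$ and $N_{jk}\ge0$. Lemmas A.4 and A.5 show that $\mathcal U$ is the unique minimizer of $\Phi$, and the proof of (a) applies. ∎

## Appendix B. Large Batches

We prove Theorem 5.1 in the notation of Section A.2. Put $Z=(1+q)^d\ge1$, so that $m^*=Z2^{-d}$.

By (4), the parameters $q^j\rho_{d-j,i}$ and $q^h$ in (7) sum to $q^j(1+q)^{d-j}\le Z$. The coefficients of a numerator factor $1-ax$ have absolute sum $\max(1,2a/s-1)\le e^a$. Hence

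$$\sum_n|b_{j,n}(s)|\le\pi_je^Z\qquad(s\ge1).\tag{19}$$

For $s\ge2Z$, all $b_{j,n}(s)$ are nonnegative, and

$$b_{j,1}(s)\ge\frac{\pi_j}s\Big(1-\frac Zs\Big)\ge\frac{\pi_j}{2s}.\tag{20}$$

**Claim B.1.** *Suppose $p\in\mathcal P$ and $M:=(\ell-2)m(p)\ge40Z$. Then at $p$ all $N_{jk}$ are positive, and both $J[\Gamma_j]$ and $\mathbb E\Gamma_j(S')$ are at least $\pi_j/(4(M+2))$.*

*Proof.* We have $\mathbb ES=1+M$ and $\mathbb ES'\le M+2$. Since $\mathbb Ee^{-X}\le1-0.6m$, Markov's inequality gives

$$e^{2Z}\,\mathbb P[S<2Z]\le e^{4Z-0.6M}\le e^{-M/2}.$$

By (8), (19), (20) and Jensen's inequality,

$$\frac{N_{jk}}{\ell L\pi_j\pi_k}\ge\frac1{4(1+M)^2}-2e^{-M/2}>0.$$

Let $\tilde\Gamma(s)=\Lambda_j(\max(s,2Z))/s$. The function $s\tilde\Gamma(s)$ is nondecreasing, with values in $[\pi_j/2,\pi_j]$. By Lemma A.6(i),

$$J[\tilde\Gamma]\ge\mathbb E\tilde\Gamma(S')\ge\frac{\pi_j}{2(M+2)}.$$

The difference $\Gamma_j-\tilde\Gamma$ vanishes for $s\ge2Z$. By (6) and (19), its absolute value and its Lipschitz constant are at most $2\pi_je^Z$. So replacing $\tilde\Gamma$ by $\Gamma_j$ changes either quantity by at most

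$$2\pi_je^Z(2+Lm)\,\mathbb P[S<2Z]\le2\pi_j(M+3)e^{-M/2}\le\frac{\pi_j}{4(M+2)}.$$

This proves the claim. ∎

Take $p\in\mathcal P\setminus\{p^*\}$ and put $R=m^*/m(p)$.

**Case 1: $R\le25$.** Along the segment from $p^*$ to $p$, we have $M\ge(2^{d+10}-2)Z2^{-d}/25>40Z$. Claim B.1 and (12) give $\mathcal E(p)>0$.

**Case 2: $R>25$.** Claim B.1 at $p^*$ gives $F_j^*\ge\pi_j/(5m^*)$. Since $\sum_j\pi_jy_j=m(p)$, Cauchy–Schwarz gives $V(p)\ge R/5$.

Next, $G=\ell\,\mathbb E\log(1+X_\ell/S')$. The bound $\Sigma\le1$, applied to $\ell$ samples, gives $G^*\le1$. Jensen's inequality gives $F^*\le\log(1+\ell m^*)$.

Finally, $\log(1+u/s)\ge u/(s+1)$ for $0\le u\le1$. With $m=m(p)$, Jensen's inequality gives $G(\lambda p)\ge\lambda\ell m/(2+\lambda\ell m)$. Thus

$$F(p)=\int_0^1G(\lambda p)\frac{d\lambda}\lambda\ge\log(1+\ell m/2).$$

Together these bounds give $\mathcal E(p)\ge R/5-\log(2R)-1>0$.

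By Lemma A.4, $\mathcal U$ is the unique minimizer of $\Phi$. The reduction in Section A.5 completes the proof. ∎

## Appendix C. Proofs of Downstream Guarantees

### C.1 Proof of Theorem 4.8

A minimizer maps the $2^d$ clusters bijectively to $\mathcal H_d$. Let $f_v$ be the label of the cluster sent to $v$. The head $\omega(z)=\sum_vf_v\,\mathrm{ReLU}(v^\top z-d+1)$ takes the value $f_v$ at each vertex $v$. ∎

### C.2 Proofs of Theorems 4.9 and 5.2

On the parity instance, every representation is a homomorphism of $\mathcal H_d$ under coordinatewise multiplication. A non-uniform one has a kernel element $z$ with $z_i=-1$ for some $i$. The map $v\mapsto vz$ preserves the representation and flips the task $\chi_{\{i\}}$. So every head has error at least $\frac12$ on that task. It remains to show that minimizers are non-uniform.

**Lemma C.1.** *Suppose $\mathbb E_{p^*}\phi_k(1/S')\le0$ for some $1\le k\le d$. Then the parity instance has a non-uniform minimizer. If the inequality is strict, all its minimizers are non-uniform.*

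*Proof.* Let $K(v)=\mathbb E_{p^*}\log(1+q^{h(v,\mathbf 1)}/S')$, with Fourier expansion $K=\sum_I\hat K(I)\chi_I$. Summing $\chi_{[k]}K$ over the subcube where $v_{k+1}=\dots=v_d=1$ gives

$$\mathbb E_{p^*}\phi_k(1/S')=2^k\sum_{I\supseteq[k]}\hat K(I).$$

So $\hat K(I)\le0$ for some nonempty $I$, with strict inequality under the strict hypothesis.

Let $\mu=2^{-d}(1+\chi_I)$. This law is realized in $\mathcal G$: start from $g=v$ and replace one coordinate $i\in I$ by $\chi_{I\setminus\{i\}}$. Since $F$ is concave, it lies below its tangent plane at $p^*$. Hence

$$\Phi(\mu)-\Phi(\mathcal U)\le\ell\sum_{v,v'}\mu(v)\big(\mu(v')-2^{-d}\big)K(vv')=\ell\hat K(I).$$

All representations on this instance are clean, so $\mathcal L(g)=\Phi(\mu_g)$. The lemma follows. ∎

For Theorem 4.9 we have $S'=1$. By Lemma A.3, some $\phi_k(1)$ with $1\le k\le d$ is negative when $\beta<\beta_d$, and $\phi_d(1)=0$ when $\beta=\beta_d$. Lemma C.1 applies in both cases. ∎

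For Theorem 5.2, the hypothesis implies $dq^2<1$. Put $x=1/S'$ under $p^*$. Lemma A.2 gives

$$\mathbb E\phi_d(x)\le(1-q)^d\,\mathbb Ex-\Big(1-\log2-\frac{dq^2}2\Big)\mathbb Ex^2.$$

By Jensen's inequality, $\mathbb Ex^2\ge(\mathbb Ex)^2\ge\mathbb Ex/\mathbb ES'$. The hypothesis also gives

$$(1-q)^d\,\mathbb ES'=(1-q)^d+\frac{\ell-1}{2^d}(1-q^2)^d<1-\log2-\frac{dq^2}2.$$

Hence $\mathbb E\phi_d(x)<0$, and Lemma C.1 completes the proof. ∎
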